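# The Price of Retention in Cross-Model Computation Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

When several models can prepare reusable results for one input, a serving system must decide which results to keep. The regret guarantee of Cheng et al. (2026) for cross-model reuse does not evaluate this decision, because its benchmark inherits the scheduler's own store. We compare instead with the best retention history, on their component workloads.

Let $k$ be the storage capacity. Suppose each input has at most $K$ results of bounded integer size, whose preparation costs differ by a factor of at most $\rho$. For fixed $K\ge3$ and $\varepsilon>0$, and all $\rho\le k^{1-\varepsilon}$, we prove that the optimal randomized competitive ratio is
$$\Theta(\rho+\log k).$$
The cost gap between source models is therefore paid in full, unlike in weighted or multi-level paging. However, it adds to the paging factor and does not multiply it. The lower bound is unconditional and uses probabilistically checkable proofs of proximity. The upper bound needs no extra storage and extends to unknown quality at an additive cost of $\widetilde O(\sqrt T)$.

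## 1 Introduction

A document can be summarized cheaply by a small model or expensively by a large one, and different summaries answer different questions. Cheng et al. (2026) schedule the preparation and use of such results. In their *component workloads*, each input has a few alternative results, and inputs interact only through shared storage. They prove $\widetilde O(\sqrt T)$ regret along the observed states, and explicitly exclude comparisons between retention histories.

We study the excluded comparison: *how does the cost gap between the source models of one input affect the ability to compete with the best retention history?*

Caching theory suggests that it has no effect. Weighted paging has ratio $\Theta(\log k)$ regardless of costs, and totally ordered versions of each page admit a polylogarithmic ratio regardless of costs. We show that three results per input destroy this independence. An optimal algorithm must then overcome two challenges.

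*Challenge I: Unequal preparation costs.* One cheap offline preparation can force an expensive online one. It can also start a search, as in paging, that takes $\log k$ online moves. To avoid a ratio of $\rho\log k$, only constantly many of these moves may be expensive on average.

*Challenge II: Exact capacity.* Rounding components independently can overflow the store. Repairing an overflow may require an expensive preparation in another component, even when a cheap change caused it.

This paper contributes the following.

- **Problem formulation.** We add retention to component workloads (Section 3).
- **Algorithm.** Forecast-and-Queue Retention (FQR) tracks a coarse forecast of the offline store and rounds it through queues that rarely overflow (Section 4).
- **Theoretical guarantees.** FQR is $O(\rho+\log k)$-competitive. We prove a matching lower bound and extend the guarantee to delayed quality feedback (Section 5).

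## 2 Related Work

### 2.1 Computation Reuse

We take the cost model, component structure and feedback model from Cheng et al. (2026). Atalar et al. (2026) learn semantic caches against the best fixed cache. Levy et al. (2024) combine a competitive ratio with an additive learning term for paging with unknown weights. Theorem 3 has the same form.

### 2.2 Caching with Alternatives

Paging and weighted paging have randomized ratio $\Theta(\log k)$ (Fiat et al., 1991; Bansal et al., 2012). Three results cover requests that any page of a set can serve.

- For unit costs and arbitrary sets of size $\ell$, Hwang (2026) obtains $(k+1)\ln(2k\ell)$.
- For unit costs and laminar families of height $h$, Chrobak et al. (2023) obtain $O(h\log k)$.
- For weighted disjoint chains, Bansal et al. (2021) obtain $O(\log^2k)$ in polynomial time.

Our requests may cross within a component, and costs are unequal. We know of no earlier tight bound for this setting.

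### 2.3 Proof Techniques

Our potential adapts the conditional entropy of Coester and Lee (2022) by adding a quadratic term. The minimax update is in the spirit of defensive forecasting (Vovk et al., 2005). The last rounding step is due to Bansal et al. (2012).

Bansal et al. (2021) encode set cover using expensive and cheap copies of pages, and our clause gadget is related. Bienkowski et al. (2019) obtain a lower bound by confining an algorithm to a code, using requests that are free for the offline solution. Here every clause costs the offline solution something, so a constant fraction of clauses must hurt the algorithm. We arrange this with the layered construction of relaxed locally decodable codes by Ben-Sasson et al. (2006).

## 3 System Model and Problem Formulation

### 3.1 System Model

A fixed finite catalogue of results is partitioned into *components*, one per input. Result $g$ has preparation cost $F_g>0$ and reservation $c_g$. The *state* $q$ of a component is its set of stored results, and $c(q)$ is their total reservation. A *store* $y=(q_i)_i$ is feasible if $\sum_i c(q_i)\le k$, for an integer $k\ge2$. Retained results occupy storage even while idle.

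**Assumption 1 (Component structure).** Each component has at most $K$ results, with reservations in $\{1,\dots,K\}$. Preparation costs within a component differ by a factor of at most $\rho\ge1$.

The number of components and the cost ratios between components are unrestricted.

**Scheduling decisions and cost.** The initial store $y_0$ is empty. At epoch $t$, the scheduler sees the tasks and chooses a feasible store $y_t$. It pays $F_g$ for each added result, and eviction is free. Each task belongs to one component. It uses a compatible stored result or native execution, paying its execution cost plus $\omega$ times its expected quality loss.

Let $f_{i,t}(q)\ge0$ be the least such cost for the tasks of component $i$ in state $q$, and let $f_t(y)=\sum_i f_{i,t}(q_i)$. Quality is known until Section 5.2.

### 3.2 Problem Formulation

For a feasible history $\mathbf y=(y_t)_{t\le T}$, let $\mathrm{Prep}(\mathbf y)$ be its total preparation cost, and let $\mathrm{Serv}(\mathbf y)=\sum_t f_t(y_t)$. Let $\mathrm{OPT}$ be the minimum of their sum. A scheduler is *$C$-competitive* if its expected cost is at most $C\cdot\mathrm{OPT}+o(T)$ on every workload fixed in advance. The additive term may depend on the catalogue.

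Per-epoch optimality gives no such guarantee. Take one result with $F_g=2$, and one task per epoch that costs $0$ with the result and $1$ natively. The per-epoch optimum never prepares the result and pays $T$, while $\mathrm{OPT}\le2$.

## 4 Forecast-and-Queue Retention

### 4.1 Algorithm Overview

Pad each component to exactly $K$ results, using unusable results with reservation $1$ and the component's smallest cost. Order them so that $F_1\ge\dots\ge F_K$. We omit component indices when possible.

States are the $n=2^K$ leaves of the binary prefix tree. A node is identified with the set of leaves below it, and $\bar u$ denotes the parent of $u$. An internal node $v$ at depth $d$ has *weight* $w_v=F_{d+1}$. Put $W=F_1$, so that $W\le\rho w_v$.

Let $\mathrm{dist}$ be the Hamming distance weighted by preparation costs, on states or on stores. Node $v$ has diameter at most $Kw_v$. We use the constants
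$$A=4^K,\qquad \Gamma=A^4,\qquad z_0=A^{-2},\qquad \kappa=A^{-7},\qquad \tau=A^{-5}/k,$$
and let $\delta$ be the largest power of two not exceeding $A^{-14}/k$.

> **Algorithm 1: FQR**
>
> Choose a forecast $\mathbf a_0$ minimizing $\Psi(\cdot,y_0)$, and draw the coins of Section 4.3. At each epoch $t$:
>
> 1. Solve game (3) and draw the forecast $\mathbf a_t$.
> 2. Compute the routes and ticket values of $\mathbf a_t$.
> 3. Update the selected tickets by Lemma B.1.
> 4. Move to the resulting store and give each task its cheapest option.

### 4.2 Forecasting for Challenge I

A *fractional store* $x$ gives each component a distribution on its states, with total expected reservation at most $k$. Extend $f_t$ linearly to fractional stores, and put $\tilde x_v=\sum_{q\in v}(x_q+\delta)$.

A *forecast* $\mathbf a$ gives each non-root node $u$ of each component a value $a_u\in\{1,\frac12,\frac14,\dots,\frac\delta2\}$. This value estimates $\tilde x_u/\tilde x_{\bar u}$. Let $p_v$ be the product of the values on the path to $v$, with $p_{\rm root}=1$.

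An *elementary move* changes one $a_u$ between consecutive grid values $a$ and $2a$. Its length is
$$p_{\bar u}\,a\,\lambda_u(a),\qquad\text{where }\lambda_u(a)=w_{\bar u}+Wa.\tag{1}$$
Let $\Delta$ be the resulting shortest-path metric on forecasts. Define the *score*
$$\Psi(\mathbf a,x)=A\sum_u\ \sum_{a<a_u}\lambda_u(a)\,(a\tilde x_{\bar u}-\tilde x_u),\tag{2}$$
where $u$ ranges over the non-root nodes of all components and $a$ over the grid. Summed over the grid, the two terms of $\lambda_u$ produce $\log k$ and $\rho$, respectively.

At epoch $t$, consider the zero-sum game
$$G_t(x,\mathbf a)=f_t(x)+\Psi(\mathbf a_{t-1},x)-\Psi(\mathbf a,x)-\Delta(\mathbf a_{t-1},\mathbf a).\tag{3}$$
The minimizer chooses a fractional store, and the maximizer chooses a distribution over forecasts. A saddle point exists because $G_t$ is affine in $x$ and there are finitely many forecasts. FQR takes the minimizer's strategy $x_t$ and draws $\mathbf a_t$ from the maximizer's strategy.

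### 4.3 Rounding for Challenge II

The following definitions apply to every forecast.

**Representatives.** A state $q\in v$ is *heavy in $v$* if $p_q\ge\kappa p_v$. The *representative* $h(v)$ is a heavy state of least reservation, or the first state of $v$ if none is heavy. Ties are always broken in a fixed order. The component's *baseline* is $s=c(h({\rm root}))$.

A node is *open* if every node $v$ on the path to it, including itself, satisfies $p_v\ge\tau$ and $c(h(v))\le s$. The root is always open. A state $q$ is *active* if it is open and $c(q)<s$.

**Routes.** Once for all epochs, each internal node draws an independent *coin*, consisting of a uniform child $u$ and a uniform number in $[0,1]$. A walk starts at the root. It continues to the drawn child $u$ if the number is at most $a_u$, and stops otherwise. A node $v$ at depth $d$ is thus *reached* with probability $2^{-d}p_v$. The *route* lists the open reached nodes, followed by the representative of the last one.

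**Tickets.** A *ticket* is a pair $(v,q)$ with $v$ internal and $q\in v$. It offers to save space by moving to $q$. For any node $v$ at depth $d$ and any $q\in v$, define
$$z_{v,q}=\Gamma4^d\frac{p_q}{p_v},\qquad \mu_{v,q}=z_{v,q}\,\mathbf 1\{q\text{ active},\ v\text{ reached},\ z_{v,q}\le z_0\}.$$

Fix $q\in\{0,1\}^K$ and $d<K$, and let $v,v'$ be the prefixes of $q$ of lengths $d,d+1$. The tickets $(v,q)$ of all components form *layer* $(d,q)$.

If $z_{v',q}>z_0$, the ticket receives *value* $\pi_{v,q}=\mu_{v,q}$. The other tickets of the layer are grouped into *queues* by the power of two $z=z_{v',q}$. Each queue is processed in nonincreasing order of $w_v$, starting with backlog $b=0$. Each entry performs
$$b'=b+\mu_{v,q}-\mu_{v',q},\qquad \pi_{v,q}=[b'-\sqrt z]_+,\qquad b\leftarrow\mathrm{clip}_{[0,\sqrt z]}(b').\tag{4}$$
In all cases $0\le\pi_{v,q}\le\mu_{v,q}\le1$. The queues pass the need for space down to cheaper nodes, and only overflow remains at the expensive node.

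**The store.** Lemma B.1 selects each ticket with probability equal to its value. Selected tickets lie at nodes of the route. A component with selected tickets takes the state named by the one closest to the root. Every other component takes the representative that ends its route.

## 5 Theoretical Guarantees

### 5.1 Competitive Ratio

**Theorem 1 (Upper bound).** *Under Assumption 1, FQR is always feasible. For a constant $C_K=2^{O(K)}$, every workload fixed in advance and every feasible history $\mathbf y$,*
$$\mathbb E[\mathrm{cost}]\le C_K\bigl(\mathrm{Serv}(\mathbf y)+(\rho+\log k)\,\mathrm{Prep}(\mathbf y)\bigr).\tag{5}$$

Appendices A and B give the proof, which allows arbitrary nonnegative functions $f_{i,t}$. There is no additive term, and the benchmark's execution and quality costs are multiplied only by $C_K$.

**Theorem 2 (Lower bound).** *Fix $\varepsilon\in(0,1)$ and let $1\le\rho\le k^{1-\varepsilon}$. Every randomized scheduler has competitive ratio $\Omega_\varepsilon(\rho+\log k)$. This holds with at most three results per component, unit reservations, zero quality losses, and all preparation and native costs in $\{1,\rho\}$.*

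Appendix C gives the proof. It places no computational restriction on the scheduler.

**Corollary 1 (Optimal ratio).** *For fixed $K\ge3$ and $\varepsilon\in(0,1)$, the optimal randomized competitive ratio is $\Theta(\rho+\log k)$ throughout $1\le\rho\le k^{1-\varepsilon}$.*

### 5.2 Unknown Quality

We now adopt the feedback model of Cheng et al. Each epoch has at most $M$ tasks. An option with context $\boldsymbol\phi\in\mathbb R^{D_\phi}$, $\|\boldsymbol\phi\|_2\le1$, has expected loss $\boldsymbol\phi^\top\boldsymbol\theta^\star\in[0,1]$, where $\|\boldsymbol\theta^\star\|_2\le S$. Each assignment selected at epoch $t$ yields an observation before epoch $t+D+1$. In reveal order, the noise is conditionally mean-zero and $\sigma$-sub-Gaussian.

Tasks and contexts are fixed in advance. Let $F_{\max}=\max_gF_g$, and put
$$\Lambda_T=D_\phi\log(1+MT/D_\phi),\qquad \bar\beta_T=\sigma\sqrt{\Lambda_T+2\log T}+S.$$

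**Theorem 3 (Learning).** *A scheduler that knows $T$ but not $\boldsymbol\theta^\star$ satisfies (5) with the additional term*
$$O_K\!\left((\rho+\log k)kF_{\max}\sqrt T+\omega\bar\beta_T\sqrt{MT\Lambda_T}+\omega M(1+\Lambda_T)(\sqrt T+D)\right).$$

Appendix D gives the proof. For fixed parameters this term is $\widetilde O(\sqrt T)$. By Theorem 2, no sublinear additive term permits a smaller order of ratio in the range of Corollary 1.

## 6 Conclusion

Competing with the best retention history costs the paging factor plus the preparation-cost gap within one input. Cost differences between inputs do not affect the order of the ratio. We have not determined the ratio for $K=2$, for unbounded reservations, or for $\rho\ge k^{1-o(1)}$. We have not optimized the dependence on $K$ or the running time, and we report no experiments.

## Appendix A: Forecasting

In Appendices A and B, $\lesssim$ hides a factor $2^{O(K)}$. We use $n^2=A$ and $\max\{2n,4K,K^2\}\le A$.

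Call $\mathbf a$ *stable for $x$* if $\Psi(\mathbf a,x)\le\Psi(\mathbf a',x)+\Delta(\mathbf a,\mathbf a')$ for all $\mathbf a'$. In particular, $\mathbf a_0$ is stable for $x_0=y_0$.

**Lemma A.1 (Tracking).** *Each $\mathbf a_t$ is stable for $x_t$. For every feasible history $\mathbf y$,*
$$\mathbb E\sum_t\bigl[f_t(x_t)+\Delta(\mathbf a_{t-1},\mathbf a_t)\bigr]\lesssim\mathrm{Serv}(\mathbf y)+(\rho+\log k)\,\mathrm{Prep}(\mathbf y).$$

*Proof.* The forecast $\mathbf a_t$ is a best response to $x_t$, so it minimizes $\Psi(\cdot,x_t)+\Delta(\mathbf a_{t-1},\cdot)$. The triangle inequality gives stability.

Conditionally on the past, the saddle property gives
$$f_t(x_t)=G_t(x_t,\mathbf a_{t-1})\le\mathbb E\,G_t(y_t,\mathbf a_t).$$
Hence the left side of the lemma is at most $\mathrm{Serv}(\mathbf y)$ plus the expectation of
$$\Psi(\mathbf a_0,y_0)-\Psi(\mathbf a_T,y_T)+\sum_t\bigl[\Psi(\mathbf a_{t-1},y_t)-\Psi(\mathbf a_{t-1},y_{t-1})\bigr].\tag{6}$$

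Between integral stores, the term of $u$ in (2) changes only if its component enters or leaves $u$ or $\bar u$. That component then moves a distance of at least $w_{\bar u}$. The term changes by at most
$$2A\sum_{a<1}\lambda_u(a)\le2A\bigl(w_{\bar u}\log_2(2/\delta)+W\bigr)\lesssim(\log k+\rho)\,w_{\bar u}.$$
A component has fewer than $2n$ nodes, so
$$|\Psi(\mathbf a,y)-\Psi(\mathbf a,y')|\lesssim(\rho+\log k)\,\mathrm{dist}(y,y').$$
Apply this to (6), using $\Psi(\mathbf a_0,y_0)\le\Psi(\mathbf a_T,y_0)$. Finally, $\sum_t\mathrm{dist}(y_{t-1},y_t)\le2\,\mathrm{Prep}(\mathbf y)$ because $y_0$ is empty. ∎

**Lemma A.2 (Accuracy).** *If $\mathbf a$ is stable for $x$, then:*

1. *$p_v/A\le\tilde x_v\le Ap_v$ for every node $v$.*
2. *$x_q\ge p_q/(2A)$ whenever $p_q\ge\kappa\tau$.*
3. *Every node $v$ contains a state $q^*$ with $p_{q^*}\ge p_v/(nA^2)$. This state is heavy in $v$.*

*Proof.* We show $4^{-d}p_v\le\tilde x_v\le2^{d+1}p_v$ by induction on the depth $d$. At the root, $\tilde x_v\in[1,2]$. For a non-root node $u$, the hypothesis at its parent gives $p_{\bar u}/A\le\tilde x_{\bar u}/4$.

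If $a_u<1$, stability against doubling $a_u$ gives, by (1) and (2),
$$\tilde x_u\le a_u(\tilde x_{\bar u}+p_{\bar u}/A)\le2a_u\tilde x_{\bar u}.$$
The resulting bound is trivial if $a_u=1$. If $a_u>\delta/2$, stability against halving gives
$$\tilde x_u\ge\tfrac12a_u(\tilde x_{\bar u}-p_{\bar u}/A)\ge\tfrac14a_u\tilde x_{\bar u}.$$
If $a_u=\delta/2$, use $\tilde x_u\ge\delta\ge a_u\tilde x_{\bar u}$ instead. This completes the induction and proves part 1.

Part 2 follows from $x_q\ge p_q/A-\delta$ and $\delta\le\kappa\tau/A^2$. For part 3, take $q^*\in v$ with $\tilde x_{q^*}\ge\tilde x_v/n$ and apply part 1 twice. ∎

## Appendix B: Rounding

### B.1 Selecting Tickets

The next lemma is the rounding of Bansal et al. (2012). We include the argument because our total mass varies over time.

**Lemma B.1 (Selection).** *Finitely many objects $e$ have weights $w_e>0$. Vectors $\pi^0=0,\pi^1,\dots$ with entries in $[0,1]$ arrive online. One can maintain random sets $Y_t$ with*
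$$\Pr(e\in Y_t)=\pi_e^t,\qquad |Y_t|\ge\Bigl\lfloor\sum_e\pi_e^t\Bigr\rfloor,\qquad \mathbb E\,w(Y_t\triangle Y_{t-1})=O\Bigl(\sum_ew_e|\pi^t_e-\pi^{t-1}_e|\Bigr).$$

*Proof.* Round the weights up to powers of two. Class $j$ consists of the objects of weight $2^j$, and $\Sigma_j$ is the total value of classes $j$ and above. Maintain a step function $Y(U)$ on $[0,1)$ that has the required marginals and exactly
$$N_j(U)=\lfloor\Sigma_j+U\rfloor-\lfloor\Sigma_{j+1}+U\rfloor$$
members of class $j$. Draw $U$ uniformly once. The size bound follows by telescoping.

Update one coordinate at a time. If $\pi_e$ changes by an amount $\eta$, add or delete $e$ on a set of measure $\eta$. Heavier classes are unaffected. In any other class $j$, the count now differs from the new $N_j$ by a function with mean zero and $L^1$ norm at most $3\eta$.

The function $N_j$ takes at most two values, which are consecutive. An overfull point therefore has more members of class $j$ than an underfull point, and can give it a member that it lacks. Such transfers between sets of equal measure restore the counts and preserve the marginals, at cost at most $3\eta2^j$. These costs sum to $O(\eta w_e)$. ∎

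We apply the lemma with weight $w_v$ for ticket $(v,q)$.

### B.2 Feasibility and Service Cost

**Lemma B.2 (Feasibility).** *If $\mathbf a$ is stable for a fractional store $x$, then the rounded store is feasible for every outcome of the coins. Each component takes state $q$ with probability $\lesssim x_q$.*

*Proof.* **Step 1: Active states account for the excess.** Consider a component with $s\ge1$. States with $c(q)<s$ are not heavy in the root, so their total $x$-mass is at most $nA\kappa\le1/2$. Thus $\mathbb E_xc\ge1/2$, and at most $2k$ components have $s\ge1$.

Let $x^{>}$ be the mass of the states with $c(q)>s$. State reservations are integers between $0$ and $K^2\le A$, so
$$s-\mathbb E_xc\le A\sum_{c(q)<s}x_q-x^{>}.\tag{7}$$
Each state in this sum falls into one of three cases.

- If $q$ is active, then $x_q\le Ap_q$.
- If $p_q<\tau$, then $x_q\le A\tau$.
- Otherwise, some ancestor $v$ has $p_v\ge\tau$ and $c(h(v))>s$. Then $q$ is not heavy in $v$, so $x_q\le A\kappa p_v$. The heavy state $q^*$ of Lemma A.2 has $c(q^*)>s$ and $x_{q^*}\ge p_v/(2nA^3)$. Hence $x_q\le2nA^4\kappa x^{>}$.

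The third case contributes at most $2A^6\kappa x^{>}\le x^{>}$ to (7). Summing over components, the integer $X=\sum_is_i-k$ satisfies
$$X\le A^2\sum_{\rm active}p_q+2kA^3\tau\le A^2\sum_{\rm active}p_q+\tfrac18.\tag{8}$$

**Step 2: Enough tickets are selected.** Every component uses at most its baseline, so we may assume $X\ge1$.

By (4), the total value of a queue is at least $\sum(\mu_{v,q}-\mu_{v',q})-\sqrt z$. A ticket outside the queues has value exactly $\mu_{v,q}-\mu_{v',q}$, because $\mu_{v',q}=0$. There are $nK$ layers, so the losses $\sqrt z$ total at most $4nK\sqrt{z_0}\le A$.

At a leaf, $z_{q,q}>z_0$, so $\mu_{q,q}=0$. An active state has $\Gamma p_q\le\Gamma\kappa\le z_0$, so $\mu_{{\rm root},q}=\Gamma p_q$. Telescoping over depths and using (8) gives
$$\sum\pi_{v,q}\ge\Gamma\sum_{\rm active}p_q-A\ge\tfrac78A^2X-A\ge AX.$$
At least $AX$ tickets are therefore selected. One route carries fewer than $2n\le A$ tickets, so at least $X$ components have a selected ticket. Each of them uses at most $s_i-1$ units, which proves feasibility.

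**Step 3: Marginals.** The probability of reaching $v$ gives
$$\mathbb E\mu_{v,q}\le\Gamma2^Kp_q\tag{9}$$
for every forecast. A ticket therefore yields state $q$ with probability $\lesssim p_q$, and only if $p_q\ge\tau$.

The route ends at an open node $v$ with probability at most $p_v$. By Lemma A.2, its representative $q=h(v)$ is heavy, so $p_q\ge\kappa p_v\ge\kappa\tau$. In both cases, part 2 of Lemma A.2 gives $p_q\lesssim x_q$. ∎

### B.3 Sensitivity of a Queue

**Lemma B.3 (Deleting an entry).** *Consider a queue (4) with increments $\mu_j-o_j$. Suppose the $\mu_j\in[0,z/2]$ are fixed, and the $o_j\in\{0,z\}$ are independent with $\mathbb Eo_j=2\mu_j$. Replacing the $i$th increment by zero changes no earlier ticket value. The expected total absolute change of the values is $O(z\mu_i)$.*

*Proof.* The map $b'\mapsto(\mathrm{clip}_{[0,\sqrt z]}(b'),[b'-\sqrt z]_+)$ is $1$-Lipschitz into $\ell_1$. By induction along the queue, the total change is at most $|\mu_i-o_i|$, whose mean is at most $3\mu_i$.

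Let $H^-$ be the largest sum of consecutive increments ending at $i-1$. Let $H^+$ be the largest such sum starting at $i+1$. Empty sums are allowed. The backlog before entry $i$ is at most $H^-$.

Suppose $H^-+z+H^+\le\sqrt z$. Then neither run overflows at $i$. Afterwards, the larger backlog follows the increments without overflow until it reaches zero. The smaller backlog stays below it, and from that point the two runs agree. So no value changes.

The complementary event is independent of $o_i$. To bound its probability, note that
$$\mathbb Ee^{(\mu_j-o_j)/z}\le\exp\!\Bigl(\frac{\mu_j}z\bigl(1-2(1-e^{-1})\bigr)\Bigr)\le1.$$
The maximal inequality for nonnegative supermartingales gives $\Pr(H^\pm\ge t)\le e^{-t/z}$. The complementary event therefore has probability at most $2\exp(\frac12-\frac1{2\sqrt z})=O(z)$. ∎

The lemma applies to layer $(d,q)$ after conditioning on all coins at depths less than $d$. Indeed, $\mu_{v,q}$ is then fixed. If it is zero, so is $\mu_{v',q}$. Otherwise it equals $za_{v'}/4$, and $\mu_{v',q}=z$ with probability $a_{v'}/2$, independently across components.

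Later entries of a queue have weight at most $w_v$. By (9), deleting one component from a layer, or inserting it, causes an expected weighted change of values
$$\lesssim w_v\,z_{v',q}\,p_q\lesssim w_v\,p_q\cdot\frac{p_q}{p_{v'}}.\tag{10}$$
This also holds when $z_{v',q}>z_0$, since then only the component's own ticket changes.

### B.4 Movement Cost

Define the distance between two distinct routes of a component as the weight of their last common node. This is an ultrametric, because weights do not increase with depth. For two forecasts rounded with the same coins, let
$$\mathcal D(\mathbf a,\mathbf a')=\mathbb E\Bigl[\text{sum of route distances}+\sum w_v|\pi_{v,q}-\pi'_{v,q}|\Bigr].$$

**Lemma B.4 (Movement).** *For all forecasts, $\mathcal D(\mathbf a,\mathbf a')\lesssim\Delta(\mathbf a,\mathbf a')$.*

*Proof.* Since $\mathcal D$ is a pseudometric, it suffices to consider raising one $a_u$ from $a$ to $2a$. Let $p$ denote the products after the move. The move has length $\frac12p_u(w_{\bar u}+Wa)$.

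In each affected layer, delete the component's old entry and insert its new one. Neither $p_q$ nor $p_q/p_{v'}$ decreases, so (10) with the new products bounds both operations. Layer $(d,q)$ is unaffected if $q\notin u$ and the activity of $q$ is unchanged.

**Case 1: No representative changes.** Openness can change only in the subtree of $u$. The route changes only if $u$ is reached after the move, and then both routes contain $\bar u$. The expected route distance is at most $p_uw_{\bar u}$.

Only layers with $q\in u$ are affected. If $v$ is $\bar u$ or lies below it, (10) is $\lesssim w_{\bar u}p_u$. If $v$ lies above $\bar u$, the product $p_q/p_{v'}$ includes the factor $2a$, so (10) is $\lesssim Wap_u$. All these terms are $\lesssim$ the length of the move.

**Case 2: A representative changes.** The ratios defining $h(v)$ change only when $v$ is a strict ancestor of $u$. Let $v^*$ be the highest node whose representative changes. Some $q\in u$ has become heavy in $v^*$, so
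$$\kappa\le p_q/p_{v^*}\le\min\{2a,\ p_u/p_{v^*}\}.$$
Consequently $Wp_{v^*}\le2\kappa^{-2}Wap_u$, which is $\lesssim$ the length of the move.

The baseline is unchanged unless $v^*$ is the root. In either event, openness and activity change only in the subtree of $v^*$. The route changes only if $v^*$ is reached, at expected cost at most $Wp_{v^*}$. Each affected layer has $q\in v^*$ and costs $\lesssim Wp_{v^*}$ by (10). ∎

### B.5 Proof of Theorem 1

Condition on all pairs $(x_t,\mathbf a_t)$, which are independent of the rounding randomness. Lemmas A.1 and B.2 give feasibility, and an expected service cost $\lesssim f_t(x_t)$ at epoch $t$. At time $0$, Step 1 of Lemma B.2 shows that all baselines are zero. The initial ticket values therefore vanish, and the rounded store is empty.

Compare a component's states at two consecutive epochs. Let $v$ be the first common node of its two routes at which the routes separate or the selected tickets differ. If there is no such node, or an earlier node has a selected ticket, the state is unchanged. Otherwise both states lie in $v$, so their distance is at most $Kw_v$.

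The movement is therefore at most $K$ times the sum of the route distance and the weight of the tickets whose selection changes. By Lemmas B.1 and B.4, the expected preparation cost at epoch $t$ is $\lesssim\Delta(\mathbf a_{t-1},\mathbf a_t)$. Summing over epochs and applying Lemma A.1 proves (5). ∎

## Appendix C: Lower Bound

### C.1 Local Tests for a Hidden Message

We use two published results.

**Codes** (Spielman, 1996, after padding and prepending the message). There are constants $R\in\mathbb N$ and $\gamma\in(0,1)$ such that, for every $m\ge1$, there is a code $E:\{0,1\}^m\to\{0,1\}^{Rm}$ with the following properties. It has relative distance at least $\gamma$, each codeword begins with its message, and it is computed by a circuit of size $O(m)$.

**Proofs of proximity** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008; see also Goldreich and Meir, 2007). For each $\zeta>0$ there are constants $r\in\mathbb N$ and $\eta>0$ with the following property. Every satisfiable circuit of size $N$, counting inputs, admits $N\,\mathrm{polylog}\,N$ auxiliary Boolean variables and a distribution on clauses of at most $r$ literals, such that:

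- Every accepted input extends to an assignment satisfying all the clauses.
- If an input has relative distance at least $\zeta$ from every accepted input, then each of its extensions violates a random clause with probability at least $\eta$.

The clause form follows by encoding the constant alphabet in binary and writing each constraint in conjunctive normal form.

**Lemma C.1 (Tests).** *Fix $L\ge1$. There is $\eta_0\in(0,\gamma/4]$ such that the following holds for all large $b$, with $m=b^L$. There are at most $b^{L+2}$ Boolean variables, including a root block of $Rm$ variables, and distributions $\mathcal T(j,\chi)$ on clauses of at most $r$ literals, for $j\in[m]$ and $\chi\in\{0,1\}$, such that:*

1. *For every $\xi\in\{0,1\}^m$, one assignment satisfies all clauses of all the distributions $\mathcal T(j,\xi_j)$.*
2. *If the root block of an assignment has relative distance at least $\gamma/4$ from $\mathcal C_{j,\chi}=\{E(\xi):\xi_j=\chi\}$, then the assignment violates a clause drawn from $\mathcal T(j,\chi)$ with probability at least $\eta_0$.*

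*Proof.* Take a complete $b$-ary tree of depth $L$ with leaves $[m]$. A node $v$ with $m_v$ leaves receives a block of $Rm_v$ variables.

For each child $u$ of $v$, a circuit of size $O(m_v)$ recognizes the strings consisting of $E(\xi)$ followed by $b$ copies of $E(\xi|_u)$, where $\xi\in\{0,1\}^{m_v}$. Take its proof of proximity with $\zeta=\gamma/8$. Substitute the block of $v$ and $b$ copies of the block of $u$ for its inputs. The total number of variables is $Lbm\,\mathrm{polylog}\,m$, which is at most $b^{L+2}$ for large $b$.

The distribution $\mathcal T(j,\chi)$ chooses uniformly among $L+1$ checks. Each edge on the path to leaf $j$ supplies one check, which draws a clause of that edge's proof. The last check requires a random position of the leaf's block to agree with $E(\chi)$. Honest encodings and proofs give part 1.

Put $\eta_0=\min\{\eta,\gamma/4\}/(L+1)$, and suppose the violation probability is below $\eta_0$. On every edge of the path, the two blocks are then at relative distance less than $\gamma/4$ from consistent codewords. The leaf's block is at relative distance less than $\gamma/4$ from $E(\chi)$. A block is this close to at most one codeword, so the decoded messages agree along the path. The root's message therefore has $j$th bit $\chi$, which proves part 2. ∎

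### C.2 Proof of Theorem 2

**Step 1: The logarithmic term.** We use the paging instance of Fiat et al. (1991). Take $k+1$ single-result components, with unit preparation and native costs and free reuse. Each epoch has one task, for a uniformly random component.

Any scheduler pays at least $1/(k+1)$ per epoch in expectation. Split the sequence into maximal runs containing $k$ distinct components. After initial loading, an offline history pays $1$ per run, and runs have mean length $\Theta(k\log k)$. This gives $\Omega(\log k)$. It remains to prove $\Omega_\varepsilon(\rho)$, for which we may assume that $k$ is large.

**Step 2: Clauses as workloads.** Let $L=\lceil4/\varepsilon\rceil$, and take the largest $b$ with $b^{L+2}\le k-r$. Then $m=b^L$ satisfies $m^2=\Omega_\varepsilon(k^{2-\varepsilon})$, so
$$k\rho=O_\varepsilon(m^2).\tag{11}$$
Add unused variables to those of Lemma C.1 until there are $N=k-r+1$.

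Variable $i$ becomes a component with results $g_i^0,g_i^1$ of cost $\rho$ and a *helper* $g_i^*$ of cost $1$. Add $r$ single-result *filler* components of cost $1$. Each task costs $0$ with a compatible result and $\rho$ natively.

Every epoch contains, for each $i$, a task compatible with $\{g_i^0,g_i^1\}$. To present a clause on $r'\le r$ distinct variables, add:

- for each literal "variable $i$ equals $\chi$", a task compatible with $\{g_i^\chi,g_i^*\}$;
- one task for each of $r-r'$ fillers.

A tautology adds no tasks.

**Step 3: Violated clauses force payments.** Associate with the scheduler an assignment $\alpha$, initially zero. After each choice of store, flip $\alpha_i$ if $g_i^{1-\alpha_i}$ is stored and $g_i^{\alpha_i}$ is not. The result causing a flip was absent at the previous flip of that variable, or initially. Distinct flips can therefore be charged to distinct preparations of cost $\rho$. Call a flip or a native execution a *payment*.

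Suppose an epoch presents a clause and has no native execution. The store then holds at least one expensive result per variable, and $r-r'$ fillers. This leaves $r'-1$ slots, so the component of some literal stores exactly one result. That result serves both of the component's tasks, so it is $g_i^\chi$. The updated $\alpha$ thus satisfies the clause. Hence a clause violated by $\alpha$ before its epoch forces a payment.

**Step 4: The offline cost.** In each *phase*, draw a fresh uniform $\xi\in\{0,1\}^m$. For $j=1,\dots,m$, *round* $j$ presents $m$ independent clauses from $\mathcal T(j,\xi_j)$.

The offline history stores the assignment given by part 1 of Lemma C.1. For each clause, it adds the required fillers and the helpers of the false literals. At most $r'-1$ literals are false, so this store is feasible. By (11), a phase costs at most $k\rho+rm^2=O_\varepsilon(m^2)$.

**Step 5: The online cost.** At the start of round $j$, the assignment $\alpha$ is independent of $\xi_j$. The sets $\mathcal C_{j,0}$ and $\mathcal C_{j,1}$ have relative distance at least $\gamma$. So, with probability at least $1/2$, the root block of $\alpha$ has relative distance at least $\gamma/2$ from $\mathcal C_{j,\xi_j}$. Condition on this event, and let $Z$ count the payments in the round.

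While fewer than $\gamma m/4$ payments have occurred, the distance remains at least $\gamma/4$. By Lemma C.1 and Step 3, the next clause then forces a payment with conditional probability at least $\eta_0$. Therefore
$$\mathbb EZ\ge\eta_0m\Pr(Z<\gamma m/4).$$
Markov's inequality also gives $\mathbb EZ\ge(\gamma m/4)\Pr(Z\ge\gamma m/4)$. Since $\eta_0\le\gamma/4$, adding the two bounds yields $\mathbb EZ\ge\eta_0m/2$.

Removing the conditioning and summing over rounds, a phase costs the scheduler at least $\rho\eta_0m^2/4$ in expectation. Every phase has $m^2$ epochs, so repeating phases makes any $o(T)$ term negligible. The workload distribution does not depend on the scheduler. Averaging the competitive inequality over it gives $C=\Omega_\varepsilon(\rho)$. ∎

## Appendix D: Proof of Theorem 3

Let $\mathbf V_t=\mathbf I+\sum\boldsymbol\phi\boldsymbol\phi^\top$, summed over the observations revealed before epoch $t$. Let $\hat{\boldsymbol\theta}_t$ be the corresponding ridge estimate. By Abbasi-Yadkori et al. (2011, Theorem 2), with probability at least $1-1/T$,
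$$\|\hat{\boldsymbol\theta}_t-\boldsymbol\theta^\star\|_{\mathbf V_t}\le\bar\beta_T\qquad\text{for all }t\le T.$$
Define the optimistic loss
$$\ell^-=\mathrm{clip}_{[0,1]}\bigl(\boldsymbol\phi^\top\hat{\boldsymbol\theta}_t-\bar\beta_T\|\boldsymbol\phi\|_{\mathbf V_t^{-1}}\bigr).$$
On the confidence event, the true expected loss $\ell$ satisfies $0\le\ell-\ell^-\le2\bar\beta_T\|\boldsymbol\phi\|_{\mathbf V_t^{-1}}$.

**Step 1: Frozen estimates.** Divide time into blocks of length $T_0=\max\{D,\lceil\sqrt T\rceil\}$. At the start of each block, freeze the estimate and the matrix, and empty the store. Run FQR on the optimistic costs with fresh randomness.

Conditionally on the past, the block's optimistic costs are fixed in advance, so Theorem 1 applies. The benchmark pays at most $kF_{\max}$ extra per block to reload its store. Its expected optimistic service cost over all blocks is at most $\mathrm{Serv}(\mathbf y)+\omega M$. The scheduler's expected optimistic cost thus satisfies (5) with the additional term
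$$O_K\bigl((\rho+\log k)kF_{\max}\sqrt T+\omega M\bigr).$$

**Step 2: Estimation error.** Let $\mathbf W_j$ be $\mathbf I$ plus the outer products of all contexts selected before block $j$, and set $\mathbf W_0=\mathbf I$. Since $T_0\ge D$, the frozen matrix $\mathbf V$ of block $j$ satisfies $\mathbf V\succeq\mathbf W_{j-1}$. The arithmetic–geometric mean inequality gives $\log\det\mathbf W_j\le\Lambda_T$.

At most $3\Lambda_T$ blocks have $\det\mathbf W_{j+1}>2\det\mathbf W_{j-1}$. Each contributes at most $\omega MT_0$ to the difference between true and optimistic costs.

In every other block, $\mathbf W_{j+1}\preceq2\mathbf W_{j-1}$, because the relative eigenvalues are at least $1$ and have product at most $2$. The contexts selected in that block therefore satisfy
$$\sum\|\boldsymbol\phi\|_{\mathbf V^{-1}}^2\le2\,\mathrm{tr}\bigl(\mathbf I-\mathbf W_{j+1}^{-1}\mathbf W_j\bigr)\le2\log\frac{\det\mathbf W_{j+1}}{\det\mathbf W_j}.$$
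By Cauchy–Schwarz, these blocks contribute at most $2\omega\bar\beta_T\sqrt{2MT\Lambda_T}$ in total on the confidence event. Its failure contributes at most $\omega M$ in expectation. Adding the bounds of the two steps proves the theorem. ∎
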